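# Accuracy of multi-body cavity field truncations for the 1RSB transition temperatures of spin glass models on regular random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $\pm J$ $p$-spin model, $p\ge3$, on $C$-regular random graphs, and truncate the equations for the Franz-Parisi potential at $2k$-body cavity fields, treating all replicas as equivalent. For fixed $p$ and $k$ and $C\to\infty$, we prove that the truncation underestimates the static transition temperature, with relative error asymptotic to $a_kC^{-2k}$ for an explicit $a_k>0$. The relative error of the dynamical temperature is $O(C^{-k})$, and for $k=1$ it is positive and of exact order $1/C$. For every even $C$, the two-body static temperature of Ueda and Sasa is a lower bound on the true one. We also show that both exact temperatures, divided by $\sqrt C$, have asymptotic expansions to all orders in $1/C$.

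## 1. Introduction

The $p$-spin models with $p\ge3$ on random graphs are basic examples of a discontinuous glass transition at finite connectivity. They have a dynamical temperature $T_{\rm d}$, where point-to-set correlations appear, and a static temperature $T_{\rm K}$, where the free energy leaves its paramagnetic value. The one-step replica symmetry breaking (1RSB) cavity method determines both from an equation for a probability distribution [1, 2]. The resulting characterization of $T_{\rm K}$ is now a theorem [3, 4], but it takes the form of an infinite-dimensional variational problem.

Ueda and Sasa [5] proposed a finite-dimensional substitute. They expressed the Franz-Parisi potential [6] through cavity fields that couple two, four or more of $R$ replicas, kept the two-body fields, and continued to $R=1$ by means of divergent series. For $p=3$ and $C=4$ they found $(T_{\rm d},T_{\rm K})=(0.80,0.651)$, whereas the 1RSB cavity method gives $(0.757,0.655)$ [7]. They conjectured that their approximation becomes exact as $C\to\infty$. The untruncated calculation is equivalent to the 1RSB one [8, 9], so the source of the error is the omitted fields.

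This suggests a question that does not seem to have been raised. How much accuracy does each further order of multi-body cavity fields provide, and on which side of the true temperature does the approximation fall?

We answer it for every fixed $p\ge3$ and $k\ge1$ at large connectivity. Let $T^{[2k]}_{\rm K}$ and $T^{[2k]}_{\rm d}$ be the temperatures obtained from fields up to $2k$-body, using solutions in which all replicas are equivalent and the overlap is not small. We prove that, as $C\to\infty$,

$$\frac{T^{[2k]}_{\rm K}}{T_{\rm K}}=1-\frac{a_k}{C^{2k}}+O(C^{-2k-1}),\qquad \frac{T^{[2k]}_{\rm d}}{T_{\rm d}}=1+\frac{d_k}{C^{k}}+O(C^{-k-1}).$$

The constants are explicit, every $a_k$ is strictly positive, and $d_1>0$. We also prove that the regularized series of [5] have a limit, and that $T_{\rm K}^{[2]}\le T_{\rm K}$ for every even $C$.

Section 2 formulates the multi-body fields at $R=1$ and defines the temperatures. Section 3 derives the results, section 4 compares them with earlier work, and section 5 describes their limitations. The appendices treat the infinite-range limit, the identities behind section 2, and the divergent series.

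## 2. Preliminaries

Fix $p\ge3$ and $C\ge3$, and put $r=p-1$ and $\theta=\tanh\beta$, where $\beta=1/T$. Take a uniformly random factor graph with $N$ spins of degree $C$ and $NC/p$ interactions of degree $p$. The Hamiltonian is $-\sum_aJ_a\prod_{i\in\partial a}\sigma_i$, with independent uniform signs $J_a$, and $Z$ is its partition function. We define $T_{\rm K}$ as the supremum of the temperatures at which $\liminf_N N^{-1}\mathbb E\log(Z/\mathbb EZ)<0$. The supremum of an empty set is taken to be zero.

We first describe multi-body fields at $R=1$. For $R$ replicas with total spin $S$, the sum of all products of $2j$ distinct spins is the coefficient of $t^{2j}$ in $\prod_a(1+t\sigma^{(a)})=e^{uS}/\cosh^Ru$, where $t=\tanh u$. This coefficient is a polynomial in $S$ and $R$. Setting $R=1$ and $S=ix$ defines polynomials $e_j$:

$$\frac{\cos xu}{\cosh u}=1+\sum_{j\ge1}e_j(x)t^{2j},\qquad e_1=-\frac{1+x^2}2,\qquad e_2=\frac{e_1(e_1+2)}6.\tag{1}$$

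Each $e_j$ is even, has leading term $(-x^2)^j/(2j)!$, and vanishes at $x=i$. Hence $e_1,\dots,e_l$ and $e_1,e_1^2,\dots,e_1^l$ span the same space. With

$$\langle f\rangle=\int_{\mathbb R}\frac{f(x)\,dx}{2(1+x^2)\cosh(\pi x/2)},\qquad\gamma_j=\frac1{2j(2j-1)},\tag{2}$$

we have (Appendix B)

$$\langle1\rangle=\log2,\qquad\langle e_j\rangle=-\gamma_j,\qquad\langle e_ie_j\rangle=\gamma_j\delta_{ij}.\tag{3}$$

A *message* is an even function $\phi(x)$ with $|\phi|\le1$. Its multi-body overlaps, and its image under one interaction, are

$$m_j=\frac{\langle(\phi-1)e_j\rangle}{\gamma_j},\qquad\chi[\phi]=1+\sum_{j\ge1}\theta^{2j}m_j^re_j.\tag{4}$$

The Cauchy-Schwarz inequality gives $|m_j|\le4j$. Since $\langle-2e_1\rangle=1$, the overlap $m_1$ is a weighted average of $1-\phi$.

We call $\phi$ *proper* if it is the average of (1) over an even probability law of $t\in[-1,1]$. In that case $m_j=\mathbb Et^{2j}$, and $\chi[\phi]$ is the proper message of $\theta t_1\cdots t_r$ with independent $t_i$. Products of proper messages are proper (Appendix B).

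The excess of the Bethe free entropy over its paramagnetic value is

$$\mathcal F(\phi,\hat\phi)=\langle\hat\phi^C-1\rangle-C\langle\phi(\hat\phi-1)\rangle+\frac Cp\sum_{j\ge1}\gamma_j\theta^{2j}m_j^p,\tag{5}$$

where the $m_j$ belong to $\phi$. An *exact solution* is a pair of proper messages with $\phi\ne1$ and

$$\hat\phi=\chi[\phi],\qquad\phi=\hat\phi^{C-1}.\tag{6}$$

These are the 1RSB cavity equations at Parisi parameter one. As in [2], $T_{\rm d}$ is the supremum of the temperatures at which an exact solution exists. Appendix B deduces the following from [4].

**(V)** $T_{\rm K}$ is the supremum of the temperatures at which $\mathcal F(\phi,\chi[\phi])>0$ for some proper $\phi$. It is unchanged if only exact solutions are allowed.

We now define the truncations. The $2j$-body field is the coefficient of $e_j$ in the logarithm of a message, with a factor $\beta$ absorbed. Expanding in $\theta$ gives

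$$\log\chi[\phi]=\sum_{l\ge1}\theta^{2l}c_l,\qquad c_l=\sum_{j=1}^lc_{jl}e_j,\tag{7}$$

where $c_{jl}$ is a polynomial in $m_1,\dots,m_l$. For example,

$$c_1=m_1^re_1,\qquad c_2=m_1^{2r}e_1+(m_2^r-3m_1^{2r})e_2.$$

Comparing leading powers of $x$ shows that $c_{ll}$ is the cumulant of order $2l$ associated with the even moments $m_1^r,m_2^r,\dots$.

The *$2k$-body equations* for the $k$ numbers $\hat h_1,\dots,\hat h_k$ are

$$\hat\phi=\exp\min\Big(0,\sum_{j=1}^k\hat h_je_j\Big),\qquad\phi=\hat\phi^{C-1},\qquad\hat h_j=\sum_{l=j}^{k+1}\theta^{2l}c_{jl}+\rho_j.\tag{8}$$

The minimum ensures that $\hat\phi$ is a message. The term $\rho_j$ specifies how the rest of (7) is summed. It may be any function of $\theta$ and the fields, continuous where $m_1>0$, that is $O(\theta^{2k+4})$ as $\theta\to0$ uniformly in $C$ and the fields. For instance one may take $\rho_j=0$. The constants $a_k$ and $d_k$ will not depend on this choice.

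For $k=1$ and $\hat h_1>0$, the messages in (8) have the form $g_\lambda=e^{\lambda e_1}$. This is the proper message of $t=\pm\tanh(\lambda+\sqrt\lambda z)$ with $z$ standard Gaussian. Consider the equations of [5] at equal temperatures and zero coupling field, on the branch $h_*=h_{{\rm s}*}>0$ where all replicas are equivalent. Appendix C proves that, when their regularization is removed, they reduce to

$$\hat h_1=\frac12\sum_{m\ge0}(-1)^m(B_{m+2}-2B_{m+1}+B_m),\qquad B_m=\log\big(2\chi[\phi](x)\big)\Big|_{x=i(2m-1)}.\tag{9}$$

It also shows that this series converges absolutely, that (9) is a case of (8), and that the free entropy difference of [5] equals (5).

A *$2k$-body solution* is a solution of (8) with $m_1\ge1/4$, a condition that excludes a neighbourhood of the paramagnetic solution. We define $T_{\rm d}^{[2k]}$ as the supremum of the temperatures with a $2k$-body solution. We define $T_{\rm K}^{[2k]}$ in the same way, with the additional requirement $\mathcal F>0$.

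## 3. Results

### 3.1 A bound at finite connectivity

Write $D_l(y,y')=y^l-y'^l-ly'^{\,l-1}(y-y')$. If $\phi'=\hat\phi'^{\,C-1}$, then (5) gives, for every message $\hat\phi$,

$$\mathcal F(\phi',\hat\phi)-\mathcal F(\phi',\hat\phi')=\langle D_C(\hat\phi,\hat\phi')\rangle.\tag{10}$$

For even $C$ the right-hand side is nonnegative by convexity. Let $(\phi',\hat\phi')$ be a two-body solution with $\mathcal F>0$. Then $\phi'$ is proper, and (10) gives $\mathcal F(\phi',\chi[\phi'])>0$. By (V), we have proved the first result.

**Theorem 1.** *For every $p\ge3$ and every even $C\ge4$, we have $T_{\rm K}^{[2]}\le T_{\rm K}$. In particular this holds for the equation (9) of Ueda and Sasa.*

To measure the error, let $(\phi,\hat\phi)$ be an exact solution at the same temperature. By (4) and (6),
$$\langle(\phi'-\phi)(\hat\phi-1)\rangle=\sum_j\gamma_j\theta^{2j}m_j^r(m_j'-m_j).$$
Together with (10), this gives, for either parity of $C$ and any $\phi'=\hat\phi'^{\,C-1}$,

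$$\mathcal F(\phi,\hat\phi)-\mathcal F(\phi',\hat\phi')=\langle D_C(\hat\phi,\hat\phi')\rangle-\frac Cp\sum_{j\ge1}\gamma_j\theta^{2j}D_p(m_j',m_j).\tag{11}$$

Both terms are quadratic in the difference of the messages. This is why the exponent for $T_{\rm K}$ will be twice that for $T_{\rm d}$.

### 3.2 The exact temperatures at large connectivity

Let $q_j(\lambda)$ be the overlaps of $g_\lambda$, and write $q=q_1$ and $\dot q=dq/d\lambda$. Define

$$\eta=\frac{\lambda\dot q}q,\qquad b_0=\frac\lambda{q^r},\qquad F_0=\frac12\int_0^\lambda q-\frac{r\lambda q}{2p},\qquad G_{ij}=\langle g_\lambda e_ie_j\rangle.\tag{12}$$

Let $\kappa_j(\lambda)$ be the value of $c_{jj}$ at $m_i=q_i$. It is the cumulant of order $2j$ of $V=t_1\cdots t_r$, where the $t_i$ are independent copies of $\pm\tanh(\lambda+\sqrt\lambda z)$. Differentiation gives

$$\dot q=2G_{11},\qquad\dot b_0=\frac{1-r\eta}{q^r},\qquad\dot F_0=\frac{q^p}{2p}\,\dot b_0.\tag{13}$$

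Appendix A proves three facts for every $p\ge3$.

- **(I1)** The function $b_0$ has a single critical point $\lambda_{\rm d}$, which is a nondegenerate minimum. The function $F_0$ has a single positive zero $\lambda_{\rm K}>\lambda_{\rm d}$, and is negative before it and positive after it.
- **(I2)** All $G_{1j}$ are positive. At $\lambda_{\rm d}$, we have $q>1/4$ and $\kappa_2<0$.
- **(I3)** At $\lambda_{\rm K}$, we have $(-1)^{j-1}\kappa_j>0$ for all $j\ge1$. For sufficiently large $p$ the same holds at $\lambda_{\rm d}$.

To a solution of (6) or (8) we attach the parameters

$$\epsilon=1/C,\qquad b=C\theta^2,\qquad\lambda=bm_1^r.$$

We consider $b\le\bar b$, for any fixed $\bar b>b_0(\lambda_{\rm K})$. All estimates below hold for large $C$, uniformly over such solutions.

First, $\lambda$ stays in a compact interval $I\subset(0,\infty)$. Clearly $\lambda\le\bar b$. For an exact solution, $1-\hat\phi^{C-1}\le C(1-\hat\phi)$ gives $m_1\le bm_1^r$, so $\lambda\ge m_1\ge\bar b^{-1/(r-1)}$. For a $2k$-body solution, the polynomial $(C-1)\sum_j\hat h_je_j-\lambda e_1$ has coefficients $O(\epsilon)$. Since $y\mapsto e^{\min(0,y)}$ is Lipschitz, $m_1=q(\lambda)+O(\epsilon)$. Thus $m_1\ge1/4$ bounds $\lambda$ from below.

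Write $\tilde O(\epsilon^l)$ for a function bounded on $|x|\le\log^2C$ by $\epsilon^l$ times a fixed polynomial in $x^2$. Messages are bounded and the weight (2) decays exponentially. Hence the region $|x|>\log^2C$ contributes less than any power of $\epsilon$ to the integrals below. Cauchy's estimate in (1), on the circle $|t|=\frac12(1+x^2)^{-1/2}$, gives $|e_j|\le2\cdot4^j(1+x^2)^j$. For any fixed $M$, an exact solution therefore satisfies

$$X:=C\log\hat\phi=\lambda e_1+\sum_{l=2}^M\epsilon^{l-1}b^lc_l+\tilde O(\epsilon^M).\tag{14}$$

Insert $\phi=e^{(1-\epsilon)X}$ in (4) and expand around $g_\lambda$. For $j\le M$,

$$m_j=q_j(\lambda)+\sum_{l=1}^{M-1}\epsilon^lP_{jl}(\lambda;b,m_1,\dots,m_M)+O(\epsilon^M),\qquad b=\frac\lambda{m_1^r}.\tag{15}$$

Here $P_{jl}$ is smooth in $\lambda$ and polynomial in its other arguments.

The unknowns in the sum carry at least one factor $\epsilon$, so each substitution of (15) into itself determines them to one more order. We then use $\hat\phi^C=e^X$ and $C(\hat\phi-1)=(e^{\epsilon X}-1)/\epsilon$ in (5). Every exact solution is thus seen to satisfy

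$$m_j=\mathsf m_j(\lambda,\epsilon)+O(\epsilon^M),\qquad b=\mathsf b(\lambda,\epsilon)+O(\epsilon^M),\qquad\mathcal F=\mathsf F(\lambda,\epsilon)+O(\epsilon^M).\tag{16}$$

The functions $\mathsf m_j,\mathsf b,\mathsf F$ do not depend on the solution. They are polynomials in $\epsilon$, with coefficients smooth in $\lambda$ and constant terms $q_j,b_0,F_0$.

Conversely, each $\lambda\in I$ is attained by an exact solution. The even laws with $m_1\ge q(\lambda)/2$ form a convex, weakly compact set. On this set choose $\theta^2=\epsilon\lambda/m_1^r$, and apply the continuous map $\phi\mapsto\chi[\phi]^{C-1}$. The expansion (14) applies to $\chi[\phi]$, so the image has $m_1=q(\lambda)+O(\epsilon)$. Schauder's theorem gives a fixed point.

Let $b_{\rm d}$ and $b_{\rm K}$ be the values of $b$ at $T_{\rm d}$ and $T_{\rm K}$. From (16), (V) and (I1), we obtain

$$b_{\rm d}=\min_{\lambda\in I}\mathsf b(\lambda,\epsilon)+O(\epsilon^M),\qquad b_{\rm K}=\mathsf b(\lambda_\epsilon,\epsilon)+O(\epsilon^M),\tag{17}$$

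where $\lambda_\epsilon$ is the zero of $\mathsf F$ near $\lambda_{\rm K}$. For the second formula, note that $\mathcal F>0$ forces $\lambda\ge\lambda_\epsilon-O(\epsilon^M)$. In the other direction, $\mathcal F>0$ once $\lambda-\lambda_\epsilon$ is a sufficiently large multiple of $\epsilon^M$, and $\mathsf b$ is increasing in this range. The minimum is nondegenerate and the zero is simple, so both main terms in (17) are smooth in $\epsilon$.

The first corrections are easily found. The expression for $c_2$ gives
$$\mathsf m_1=q+\epsilon\left[(\lambda^2-\lambda)\dot q+2b_0^2\kappa_2G_{12}\right]+O(\epsilon^2),$$
which determines $b_{\rm d}$ to first order. For $b_{\rm K}$, take an exact solution with $\lambda=\lambda_{\rm K}$ and compare it with $\hat\phi'=g_{\epsilon\lambda}$. By (14), the right-hand side of (11) is $O(\epsilon^2)$. Expanding (5) for the Gaussian pair then gives

$$\mathcal F=\frac{q^p}{2p}(b-b_0)+\epsilon\left[\frac{b_0^2q_2^p}{12p}-\frac{\lambda^2\dot q}4\right]+O(\epsilon^2).$$

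With (13) and $T=1/\operatorname{artanh}\sqrt{\epsilon b}$, we arrive at the second result.

**Theorem 2.** *For fixed $p\ge3$, both $T_{\rm K}/\sqrt C$ and $T_{\rm d}/\sqrt C$ have asymptotic expansions to all orders in $1/C$. In particular,*

$$C\tanh^2\frac1{T_{\rm K}}=b_0\left\{1+\frac1C\left[\frac{p\eta}2-\frac{b_0}6\Big(\frac{q_2}q\Big)^p\right]\right\}\bigg|_{\lambda_{\rm K}}+O(C^{-2}),$$

$$C\tanh^2\frac1{T_{\rm d}}=b_0\left\{1+\frac1C\left[1-\lambda-\frac{2rb_0^2\kappa_2G_{12}}q\right]\right\}\bigg|_{\lambda_{\rm d}}+O(C^{-2}).$$

### 3.3 The error of the truncation

Put $n=k+1$ and $\delta=b_0^n\kappa_n$, and take $M\ge2k+1$. Primes will denote a $2k$-body solution. Since $\lambda'\in I$, the minimum in (8) has no effect on $|x|\le\log^2C$, and

$$X'=\lambda'e_1+\sum_{l=2}^{n}\epsilon^{l-1}b'^{\,l}c_l'-\epsilon^kb'^{\,n}c_{nn}'e_n+\tilde O(\epsilon^{k+1}).\tag{18}$$

Thus (15) holds up to $O(\epsilon^{k+1})$, with the extra term $-\epsilon^k\delta G_{jn}/\gamma_j$. When this term is substituted back into the sum in (15), it gains a factor $\epsilon$. Consequently, with coefficients evaluated at $\lambda'$,

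$$\begin{aligned}m_j'&=\mathsf m_j(\lambda',\epsilon)-\epsilon^k\frac{\delta G_{jn}}{\gamma_j}+O(\epsilon^{k+1}),\\ b'&=\mathsf b(\lambda',\epsilon)+\epsilon^k\frac{2rb_0\delta G_{1n}}q+O(\epsilon^{k+1}),\end{aligned}\tag{19}$$

and $\mathcal F'=F_0(\lambda')+O(\epsilon)$.

We need two existence statements. For small fixed $\zeta>0$, consider the box

$$|C\hat h_1-\lambda|\le\zeta,\qquad|C\hat h_j|\le\sqrt\epsilon\quad(2\le j\le k).$$

On it, $m_1=q(C\hat h_1)+O(\sqrt\epsilon)$. The right-hand sides of (8), multiplied by $C$, are $bm_1^r+O(\epsilon)$ for $j=1$ and $O(\epsilon)$ for $j\ge2$.

- If we set $b=\lambda/m_1^r$, the box is mapped into itself. Brouwer's theorem gives a solution with any prescribed $\lambda'$ near $\lambda_{\rm d}$.
- If instead we fix $b=b_0(\lambda)$ with $\lambda$ near $\lambda_{\rm K}$, the map $y\mapsto bq(y)^r$ fixes $\lambda$ with slope $r\eta\in(0,1)$. The box is again mapped into itself. This gives a solution with any prescribed $b'$ near $b_0(\lambda_{\rm K})$, and with $\lambda'$ near $\lambda_{\rm K}$.

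In both cases $m_1'>1/4$ by (I2). Minimizing the second line of (19) and comparing with (17) gives

$$b_{\rm d}^{[2k]}-b_{\rm d}=\epsilon^k\,\frac{2rb_0\delta G_{1n}}q\bigg|_{\lambda_{\rm d}}+O(\epsilon^{k+1}).\tag{20}$$

For the static temperature, $\mathcal F'>0$ forces $\lambda'\ge\lambda_{\rm K}-O(\epsilon)$. Since $b_0$ increases there, only solutions with $\lambda'$ near $\lambda_{\rm K}$ affect the infimum of $b'$.

Given such a solution, choose an exact solution whose parameter $\lambda$ is near $\lambda_{\rm K}$ and satisfies $\mathsf b(\lambda,\epsilon)=b'$. Then $b-b'=O(\epsilon^M)$. Replacing $b'$ by $b$ in (5) changes $\mathcal F'$ by $O(\epsilon^M)$, so (11) applies up to this error. From (13) and (19),

$$\lambda-\lambda'=\epsilon^k\,\frac{2r\lambda\,\delta G_{1n}}{q(1-r\eta)}+O(\epsilon^{k+1}),$$

and $m_j-m_j'=O(\epsilon^k)$ for $j\le n$. Subtracting (18) from (14), we find

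$$X-X'=\epsilon^kY+\tilde O(\epsilon^{k+1}),\qquad Y=\delta\left[e_n+\frac{2r\lambda G_{1n}}{q(1-r\eta)}\,e_1\right].\tag{21}$$

We now evaluate the two terms of (11). In the first,

$$D_C(\hat\phi,\hat\phi')=e^{X'}\left[e^{X-X'}-1-\frac{e^{\epsilon(X-X')}-1}\epsilon\right]=\frac{\epsilon^{2k}}2g_\lambda Y^2+\tilde O(\epsilon^{2k+1}).$$

For the second, (21) gives $\langle(\phi-\phi')^2\rangle=O(\epsilon^{2k})$, so $m_j-m_j'=O(j\epsilon^k)$ uniformly in $j$. The terms with $j\ge2$ therefore sum to $O(\epsilon^{2k+1})$. For $j=1$ we use

$$m_1-m_1'=2\epsilon^k\langle g_\lambda Ye_1\rangle+O(\epsilon^{k+1}),\qquad\langle g_\lambda Ye_1\rangle=\frac{\delta G_{1n}}{1-r\eta}.$$

It follows that $\mathcal F-\mathcal F'=\epsilon^{2k}A(\lambda)+O(\epsilon^{2k+1})$, where

$$A=\frac12\langle g_\lambda Y^2\rangle-\frac{r\lambda}q\langle g_\lambda Ye_1\rangle^2=\frac{\delta^2}2\left[G_{nn}+\frac{2r\lambda G_{1n}^2}{q(1-r\eta)}\right].\tag{22}$$

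Regarded as a function of $\mathsf b$, the function $\mathsf F$ vanishes at $b_{\rm K}+O(\epsilon^M)$ and has slope $q^p/(2p)+O(\epsilon)$ there. A $2k$-body solution exists at every nearby $b'$. Hence

$$b_{\rm K}^{[2k]}-b_{\rm K}=\epsilon^{2k}\,\frac{2pA}{q^p}\bigg|_{\lambda_{\rm K}}+O(\epsilon^{2k+1}).\tag{23}$$

At $\lambda_{\rm K}$ we have $r\eta<1$ by (I1) and $\delta\ne0$ by (I3), so $A>0$. Finally, $d\log T/d\log b=-1/2+O(\epsilon)$ converts (20) and (23) into the main result.

**Theorem 3.** *Fix $p\ge3$ and $k\ge1$, and put $r=p-1$ and $n=k+1$. For the temperatures defined by the solutions of (8) with $m_1\ge1/4$, as $C\to\infty$,*

$$\frac{T^{[2k]}_{\rm K}}{T_{\rm K}}=1-\frac{a_k}{C^{2k}}+O(C^{-2k-1}),\qquad a_k=\frac{p\,b_0^{2n}\kappa_n^2}{2\lambda q}\left[G_{nn}+\frac{2r\lambda G_{1n}^2}{q(1-r\eta)}\right]\bigg|_{\lambda_{\rm K}}>0,$$

$$\frac{T^{[2k]}_{\rm d}}{T_{\rm d}}=1+\frac{d_k}{C^{k}}+O(C^{-k-1}),\qquad d_k=-\frac{r\,b_0^n\kappa_nG_{1n}}q\bigg|_{\lambda_{\rm d}}.$$

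*Moreover $d_1>0$ for every $p\ge3$. For sufficiently large $p$, we have $(-1)^{k+1}d_k>0$ for all $k$.*

## 4. Relation with previous results

The case $k=1$ of Theorem 3 proves the conjecture of [5] on the branch $h_*=h_{{\rm s}*}$, and supplies the rates and signs of both errors. Ueda and Sasa observed that their ansatz does not solve the full equations. Theorem 3 shows that this affects the temperature itself, at every order: for each $k$, $T_{\rm K}^{[2k]}<T_{\rm K}$ for all large $C$. Their data show the same pattern, with a nearly exact $T_{\rm K}$ and a visibly high $T_{\rm d}$, although only Theorem 1 applies at $C=4$.

Gaussian approximations of density evolution are common in coding theory [10], and (9) is one with a particular rule for choosing the variance. Rigorous large-degree arguments relate diluted models to infinite-range ones [11], and tree recursions to Gaussian ones [12, 13]. The infinite-range static threshold was determined by Chen [14]. These works concern the leading order. Expansions in inverse connectivity were developed by non-rigorous methods for pair interactions in [15, 16]. We know of no earlier proof of the expansions in Theorem 2 or of the error rates in Theorem 3.

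Several tools are borrowed. The Fourier representation of channel entropy with the weight (2), and its moment series with the coefficients $\gamma_j$, are known in coding theory [17, 18]. The $e_j$ are polynomials of Meixner-Pollaczek type. The argument that a maximizer of the Bethe functional is a fixed point follows [18]. Alternation of cumulants is classical for laws with the Lee-Yang property [19]. We do not know that property for $V$, and Appendix A derives the alternation from a variance bound instead.

## 5. Concluding remarks

The results have three limitations. First, Theorem 1 uses the convexity of $y^C$ at negative $y$, because exact messages can change sign. For odd $C$ we obtain $T_{\rm K}^{[2]}<T_{\rm K}$ only when $C$ is large.

Second, our estimates are not uniform in $k$. They do not decide whether the truncations converge as $k\to\infty$ at fixed $C$.

Third, for small $p$ and $k\ge2$ we have not excluded $d_k=0$, in which case the dynamical error would be smaller than $C^{-k}$.

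To summarize, at large connectivity each further order of multi-body cavity fields improves the static temperature by exactly two powers of $1/C$, and the approximation lies below the true value. The two-body approximation gives the dynamical temperature only to relative order $1/C$, and from above.

## Appendix A

We prove (I1)–(I3). Let $u=\lambda+\sqrt\lambda z$ and $t=\tanh u$. The Gaussian density gives

$$\mathbb Ef(u)=e^{-\lambda/2}\,\mathbb E[f(\sqrt\lambda z)\cosh(\sqrt\lambda z)]\quad(f\text{ even}),\qquad\mathbb Ef(u)=\mathbb E[tf(u)]\quad(f\text{ odd}).\tag{A.1}$$

The first identity shows that the message of $\pm t$ is $g_\lambda$. Gaussian integration by parts and the second identity give $\frac d{d\lambda}\mathbb Ef(t)=\frac12\mathbb E[f''(t)(1-t^2)^2]$ for even polynomials $f$. Hence

$$G_{1j}=\gamma_j\dot q_j=\tfrac12\mathbb E[t^{2j-2}(1-t^2)^2]>0,\qquad\dot q=1-2q+q_2=e^{-\lambda/2}\,\mathbb E\operatorname{sech}^3(\sqrt\lambda z).\tag{A.2}$$

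**Proof of (I1).** The variable $w=\log|z|$ has a log-concave density, and $\operatorname{sech}^3(e^{y/2+w})$ is log-concave in $(y,w)$. Marginals of log-concave functions are log-concave [20]. By (A.2), $\log\dot q$ is therefore strictly concave in $\log\lambda$. It follows that

$$\frac1\eta=\int_0^1\frac{\dot q(s\lambda)}{\dot q(\lambda)}\,ds$$

has a strictly positive derivative. Also $\eta(0+)=1$ and $\eta(\infty)=0$. So $1-r\eta$ has a single zero $\lambda_{\rm d}$, which is simple. Now (I1) follows from (13), $F_0(0)=0$ and $F_0(\infty)=\infty$.

**Proof of (I2).** By (A.2), $(1-q)^2\le\dot q\le1$, so $q\le\lambda$ and $\eta\ge(1-q)^2$. At $\lambda_{\rm d}$ we have $\eta=1/r\le1/2$, and hence $q\ge1-2^{-1/2}>1/4$.

Next, $1-q=\langle-2e_1g_\lambda\rangle\ge e^{-\lambda}$ by Jensen's inequality and (3). Thus $\lambda\ge-\log(1-q)\ge q/(1-q/2)$. At $\lambda_{\rm d}$, where $r\dot q=q/\lambda$, we get

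$$r\log\frac{q_2}{q^2}\le r\,\frac{\dot q-(1-q)^2}{q^2}\le\frac{1-q/2-2(1-q)^2}{q^2}=\frac{17}{16}-\Big(\frac1q-\frac74\Big)^2<\log3.$$

Therefore $\kappa_2=q_2^r-3q^{2r}<0$.

For (I3) we use the following lemma.

**Lemma.** *Let $V$ be symmetric, with $|V|\le1$ and $\mathbb EV^2\ge3/5$. Then its cumulant $\kappa_j$ of order $2j$ satisfies $(-1)^{j-1}\kappa_j>0$ for every $j\ge1$.*

*Proof.* The case $j=1$ is clear, and $j=2$ follows from $\mathbb EV^4\le\mathbb EV^2<3(\mathbb EV^2)^2$. For $j\ge3$, consider the entire function $f(y)=\mathbb E\cos(\pi V\sqrt y)$. We must show that the Taylor coefficients $L_j=(-1)^{j-1}\pi^{2j}\kappa_j/(2j)!$ of $-\log f$ are positive.

Since $\operatorname{Im}\cos(\xi+i\xi')=-\sin\xi\sinh\xi'$, we have $\operatorname{Im}f<0$ for $|y|\le1$ and $\operatorname{Im}y>0$. Also $f'<0$ on $[-1,1)$. For $0\le y\le1$, the function $v\mapsto\cos(\pi\sqrt{vy})$ is convex on $[0,1]$, so

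$$f(0.55)\le\tfrac25+\tfrac35\cos(\pi\sqrt{0.55})<0.$$

Thus $f$ has exactly one zero $y_1$ in the closed unit disc. It is simple and lies in $(0,0.55)$. The function

$$W(y)=-\log\frac{f(y)}{(1-y/y_1)(1-y_1y)}$$

is analytic on the closed disc, with real Taylor coefficients $W_j=L_j-(y_1^{-j}+y_1^j)/j$.

At $y=e^{i\omega}$ with $0<\omega<\pi$, the denominator equals $-(y/y_1)|1-y_1y|^2$. Hence $\operatorname{Im}W=\Omega(\omega)+\omega-\pi$, where $\Omega=-\arg f\in(0,\pi)$. The branch is fixed by continuity at $y=-1$. Using $W_j=\frac2\pi\int_0^\pi\operatorname{Im}W\sin j\omega\,d\omega$, we obtain

$$jL_j=y_1^{-j}+y_1^j-2+\frac{2j}\pi\int_0^\pi\Omega\sin j\omega\,d\omega>0.55^{-j}-2-4\lfloor j/2\rfloor.$$

The last expression is positive, because $0.55^{-3}>6$ and $0.55^{-j}>2+2j$ for $j\ge4$. ∎

**Proof of (I3).** Here $\mathbb EV^2=q^r$, which increases with $\lambda$. By (I1) and the lemma, it suffices to find $\lambda_1$ with $F_0(\lambda_1)<0$ and $q(\lambda_1)^r\ge3/5$. Put $H(\lambda)=\langle g_\lambda\rangle$. Since $\dot H=-(1-q)/2$,

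$$2F_0=\frac\lambda p\,[1+r(1-q)]+2H-2\log2.\tag{A.3}$$

The integrands of $H$ and of $1-q=\langle(1+x^2)g_\lambda\rangle$ are Schwartz functions. They are also products of positive-definite functions, so their Fourier transforms are nonnegative. By Poisson summation, each integral is at most its Riemann sum on $\frac12\mathbb Z$.

Take $\lambda=2.1$. The values of $e^{-1.05x^2}\operatorname{sech}(\pi x/2)$ at $x=\frac12,1,\frac32$ are less than $0.581$, $0.140$ and $0.018$. The values at $x=2,\frac52,\dots$ sum to less than $0.002$. With $e^{-1.05}<0.35$, this gives

$$1-q(2.1)<0.218,\qquad H(2.1)<0.183.$$

Set $\lambda_1=2.1+2\log(r/2)$. Since $e_1\le-1/2$, we have $1-q(\lambda_1)<0.436/r$ and $H(\lambda_1)<0.366/r$. Therefore $q(\lambda_1)^r\ge0.782^2>3/5$, and (A.3) gives

$$2F_0(\lambda_1)<1.436\,\frac{\lambda_1}p+\frac{0.732}r-2\log2.$$

For $r=2$ the positive terms sum to less than $1.372$. For $r\ge3$ we have $\lambda_1\le0.73p$, and they sum to less than $1.3$. Both bounds are below $2\log2>1.386$, which proves the claim at $\lambda_{\rm K}$.

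Finally, $e_1\le-1/2$ also gives $\dot q\ge(1-q)/2$. At $\lambda_{\rm d}$ this implies $q^r\ge1-r(1-q)\ge1-2/\lambda_{\rm d}$. Since $\eta(\lambda_{\rm d})=1/r$, we have $\lambda_{\rm d}\to\infty$ as $p\to\infty$. The lemma therefore applies at $\lambda_{\rm d}$ for large $p$.

## Appendix B

We derive (3) and (V). Write $\phi_u=\cos(xu)/\cosh u$, with $\phi_{\pm\infty}=0$. The Fourier transform of the hyperbolic secant shows that $y(u)=\langle\cos xu\rangle$ satisfies $y-y''=\operatorname{sech}u$. The unique bounded solution is $\cosh u\log(2\cosh u)-u\sinh u$. Hence

$$\langle\phi_u\rangle=\log(2\cosh u)-u\tanh u=\log2-\sum_j\gamma_jt^{2j}.\tag{B.1}$$

With $s=\tanh v$, the addition formulas give

$$\phi_u\phi_v=\sum_\pm\frac{1\pm ts}2\,\phi_{u\pm v}.$$

Thus products of proper messages are proper, and multiplication is the usual reweighted addition of cavity fields. Applying (B.1) to each term gives

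$$\langle(\phi_u-1)(\phi_v-1)\rangle=\sum_\pm\frac{1\pm ts}2\log(1\pm ts)=\sum_j\gamma_j(ts)^{2j}.\tag{B.2}$$

The exponential decay of the weight permits comparison of Taylor coefficients. This proves (3), and also $\langle(\phi_u-1)e_j\rangle=\gamma_jt^{2j}$. Hence a proper message has $m_j=\mathbb Et^{2j}$ and determines its law. By dominated convergence, the operations in (5) and (6) are weakly continuous.

Let $L=Z/\mathbb EZ$. This is the likelihood ratio of the planted couplings $J_a=\xi_a\prod_{i\in\partial a}\sigma_i^*$ with respect to uniform couplings. Here $\sigma^*$ is uniform and the $\xi_a$ are independent signs of mean $\theta$. Given the graph, the mutual information between $\sigma^*$ and $J$ is $(NC/p)\sum_j\gamma_j\theta^{2j}-\mathbb E_J[L\log L]$. Theorem 1.1 of [4], for constant degrees, therefore states that

$$\lim_{N\to\infty}\frac{\mathbb E[L\log L]}N=\sup\left\{\mathbb E[z_C\log z_C]-\frac{Cr}p\,\mathbb E[w\log w]\right\}.\tag{B.3}$$

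The supremum is over even laws on $[-1,1]$. With independent samples $t_i$ and $t_{ai}$ from that law,

$$z_l=\frac12\sum_{\sigma=\pm1}\prod_{a=1}^l(1+\sigma\theta t_{a1}\cdots t_{ar}),\qquad w=1+\theta t_1\cdots t_p.$$

We have $z_{l+1}=z_l(1+ts)$, where $t$ is the hyperbolic tangent of the sum of the first $l$ fields and $s$ is that of the next field. Under the weight $z_l$, the message of $t$ is $\chi^l$. By (B.2),

$$\mathbb E[z_C\log z_C]=\sum_{l=1}^{C-1}\langle(\chi^l-1)(\chi-1)\rangle=\langle\chi^C-1\rangle-C\langle\chi-1\rangle.$$

Also $\mathbb E[w\log w]=\sum_j\gamma_j\theta^{2j}m_j^p=\langle(\phi-1)(\chi-1)\rangle$. The expression in braces in (B.3) is therefore $\mathcal F(\phi,\chi[\phi])$.

To pass to the unplanted model, fix the graph. Let $K=-\mathbb E_J\log L$ and $K^*=\mathbb E_J[L\log L]$ be the two relative entropies. Flipping one coupling changes $\log L$ by at most $2\beta$. By gauge invariance, $\log L$ is a function of $NC/p$ independent signs under either law. The bounded differences inequality and the variational formula for relative entropy, applied under each law, give

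$$K+K^*\le\beta\sqrt{2(NC/p)\min(K,K^*)}.$$

The same inequality holds for the averages over the graph, by concavity. Thus $\liminf_N N^{-1}\mathbb E\log L<0$ exactly when (B.3) is positive. This is the first part of (V).

If (B.3) is positive, compactness gives a maximizer $\phi\ne1$, and all its overlaps are positive. Let $\tilde\phi=\chi[\phi]^{C-1}$. The derivative of $\mathcal F(\phi,\chi[\phi])$ in the direction $\tilde\phi-\phi$ is

$$Cr\sum_j\gamma_j\theta^{2j}m_j^{r-1}(\tilde m_j-m_j)^2.$$

It cannot be positive, so $\tilde\phi=\phi$. This completes the proof of (V).

## Appendix C

We identify the equations of [5], which are written there for $p=3$; for general $p$ one uses $r$ incoming fields. Assume $h_*=h_{{\rm s}*}>0$ and put $\phi=g_{\beta h_*}$. Let $\tanh u=\theta t_1\cdots t_r$ have the even law belonging to $\chi[\phi]$. By (A.1), the function $B_{(0)}(m)$ of [5] is

$$B_m=\log2+\log\mathbb E\,\frac{\cosh((2m-1)u)}{\cosh u},$$

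as in (9). It is convex in $m$, and $B_{-m}=B_{m+1}$. Write $\Delta$ for the forward difference. Since $\operatorname{ess\,sup}|u|=\beta$, the sequence $\Delta B_m$, $m\ge0$, increases from $0$ to $2\beta$. Hence (9) converges absolutely. Its tail is bounded by $2\beta-\Delta B_m$, so Dini's theorem shows that the sum is continuous in $\beta$ and $h_*$.

Write the regularization parameter of [5] as $e^{-\alpha}$. Put $f(y)=ye^{-\alpha(y-1)}$ and $f_m=f(B_m)$. The regularized expressions for $\beta\hat h_{{\rm s}*}$ and $\beta\hat h_*$ are

$$\sum_{m\ge0}(-1)^m(f_m-f_{-m}),\qquad\sum_{m\ge0}(-1)^m(m+1)(f_m+f_{-m}-f_{m+1}-f_{-m-1}).$$

They converge absolutely for $\alpha>0$. Since $f_{-m}=f_{m+1}$, both equal

$$f_0+2\sum_{m\ge1}(-1)^mf_m=\frac12\sum_{m\ge0}(-1)^m\Delta^2f_m.$$

For $l=1,2,3$ and $y\ge0$, we have $f^{(l)}(y)=O(\alpha^{l-1}e^{-\alpha y/2})$. Taylor's formula gives

$$\Delta^2f_m=f'(B_{m+1})\Delta^2B_m+\tfrac12f''(B_{m+1})\left[(\Delta B_m)^2+(\Delta B_{m+1})^2\right]+O(\alpha^2e^{-\alpha B_m/2}).$$

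The last terms sum to $O(\alpha)$. The middle terms tend to zero in $m$ and have total variation $O(\alpha)$, so their alternating sum is $O(\alpha)$. Dominated convergence applies to the first terms. Letting $\alpha\to0$ proves (9), with $\hat h_1=\beta\hat h_*$.

Next we check that (9) has the form (8). For real $m$, the derivative $B^{(l)}$ is the $l$-th cumulant of $2u$ under a tilted law. Since $|u|\le\beta$, we have $|B^{(7)}|\le c\,\beta^5B''$ with an absolute constant $c$, and $\int_0^\infty B''\le4\beta$. Therefore $\sum_{m\ge0}|\Delta^7B_m|=O(\beta^6)$, uniformly in the law of $u$. Five summations by parts turn (9) into

$$\hat h_1=\ell(B)+O(\beta^6),\qquad\ell(B)=\sum_{l=2}^6\Big(-\frac12\Big)^l\Delta^lB_0.$$

For $0\le m\le6$, we have $B_m=\log2+\theta^2c_1+\theta^4c_2+O(\theta^6)$, evaluated at $x=i(2m-1)$. At these points $e_1=2m(m-1)$, so $\ell(e_1)=1$. The second, third and fourth differences of $e_2$ at $m=0$ are $4$, $16$ and $16$, so $\ell(e_2)=0$. Hence

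$$\hat h_1=\theta^2c_{11}+\theta^4c_{12}+O(\theta^6),$$

which is (8) for $k=1$.

It remains to compare the free entropies. Put $\psi(y)=\mathbb E\log\cosh(y+\sqrt yz)$. On this branch, the difference $-\beta(\mathcal G_{\rm SG}-\mathcal G_{\rm para})/N$ of [5] is

$$(1-C)\psi(C\hat h_1)+C\psi((C-1)\hat h_1)+\frac Cp\,\mathbb E\sum_\pm\frac{1\pm\theta}2\log(1\pm\theta t_1\cdots t_p),$$

where now $t_i=\tanh(\beta h_*+\sqrt{\beta h_*}\,z_i)$. By (A.1) and (B.1), $\psi(y)=y+\langle g_y-1\rangle$, so the first two terms sum to the first two terms of (5). By (A.1), $\mathbb Et_i^{2j-1}=\mathbb Et_i^{2j}=m_j$. Expanding the logarithm then gives the last term of (5).
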